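# A Short Proof of the Activity Theorem for Polynomial Stabilization with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $a$ and $b$ be coprime real polynomials, with $a$ monic and $\deg(b)<\deg(a)$, and fix $0\le d\le\deg(a)-2$. Among real controllers $y/x$ with $x$ monic of degree $d$, $\deg(y)\le d$ and free coefficients in a given nondegenerate closed interval, possibly unbounded, one seeks to minimize the largest modulus of a root of $ax+by$. Eaton, Grundel, Gürbüzbalaban and Overton showed that, for some optimal controller, the number of roots of largest modulus, with multiplicity, plus the number of coefficients on a bound is at least $2d+2$. Their argument applies a perturbation result from a companion paper repeatedly. We give a short, self-contained proof with no iteration. At an optimal controller of largest Euclidean norm, a certain linear map is injective but not bijective, and comparing dimensions gives the theorem. Two exactly solvable examples accompany the proof.

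*Keywords:* Root radius, fixed-order controllers, polynomial optimization, extreme points

## 1. INTRODUCTION

Write $\mathcal P_n$ for the real polynomials of degree at most $n$, and $\mathcal P_n^1$ for those that are monic of degree $n$. For $n\ge1$, the *root radius* of $p\in\mathcal P_n^1$ is
$$\rho(p)=\max\{|\lambda| : p(\lambda)=0\}.$$
It is a continuous function of the coefficients of $p$. A root is *active* if its modulus is $\rho(p)$. A controller $y/x$ stabilizes a discrete-time plant $b/a$ when $\rho(ax+by)<1$, so stabilization with bounded coefficients leads to minimizing $\rho(ax+by)$ over a box.

Eaton et al. (2015) showed that this problem always has a solution at which many roots and bounds are active. Their proof is a sketch that rests on a companion paper on affine equality constraints (Eaton et al., 2014, 2017). The proof in the next section uses only the continuity of $\rho$, compactness and elementary linear algebra.

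## 2. THE ACTIVITY THEOREM AND ITS PROOF

Identify a pair $(x,y)\in\mathcal P_d^1\times\mathcal P_d$ with the vector $c\in\mathbb R^{2d+1}$ of its free coefficients, and put $p_c=ax+by$. The leading coefficient of $x$ is neither constrained nor counted. Given bounds $\ell<u$, the *root activity* $n_A$ of $c$ is the number of active roots of $p_c$, with multiplicity. The *bound activity* $n_B$ is the number of entries of $c$ equal to $\ell$ or $u$.

**Theorem 1** (Eaton et al., 2015). *Suppose that $a$ and $b$ are coprime real polynomials, $a$ is monic, $\deg(b)<\deg(a)$, $0\le d\le\deg(a)-2$ and $-\infty\le\ell<u\le\infty$. Then the problem*
$$\min\{\rho(p_c) : c\in\mathbb R^{2d+1},\ \ell\le c_i\le u\text{ for all }i\}$$
*has a global minimizer with $n_A+n_B\ge 2d+2$.*

**Proof.** Let $n=\deg(a)+d$. Then $p_c\in\mathcal P_n^1$ and $p_{c+v}=p_c+Lv$, where $L:\mathbb R^{2d+1}\to\mathcal P_{n-1}$ is linear. The map $L$ is injective: if $a\xi+b\eta=0$ with $\deg(\eta)\le d<\deg(a)$, then $a$ divides $\eta$, so $\eta=\xi=0$. A bound on $\rho(p_c)$ bounds the coefficients of $p_c$, and hence bounds $c$. The minimizers therefore form a nonempty compact set. Let $c$ be a minimizer of largest Euclidean norm, and let $r=\rho(p_c)$.

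If $n_A=n$ we are done, because $n\ge2d+2$. Otherwise let $\lambda_1,\dots,\lambda_{n_A}$ be the active roots of $p_c$. They are closed under conjugation, so we can write
$$p_c=q_1g,\qquad q_t(z)=\prod_{i=1}^{n_A}(z-t\lambda_i)\quad(0\le t\le1),$$
with $q_t$ and $g$ real and monic, and $0\le\rho(g)<r$.

Let $V\subseteq\mathbb R^{2d+1}$ consist of the vectors that vanish in the $n_B$ positions where $c$ is on a bound. Define the linear map
$$A_t:V\times\mathcal P_{n-n_A-1}\to\mathcal P_{n-1},\qquad A_t(v,h)=Lv-q_th .$$
Since $p_{c+v}=q_1g+Lv$,
$$A_t(v,h)=(q_t-q_1)g\quad\Longleftrightarrow\quad p_{c+v}=q_t\,(g+h).\tag{1}$$
For all sufficiently small $(v,h)$, the point $c+v$ is feasible and $\rho(g+h)<r$. Thus *a small solution of (1) gives a feasible point $c+v$ whose radius equals $r$ if $t=1$, and is less than $r$ if $t<1$.*

*The map $A_1$ is injective.* Suppose that $A_1(v,h)=0$ with $(v,h)\ne0$. Then $v\neq0$, since otherwise $q_1h=0$ as well. After scaling, $\pm(v,h)$ are small solutions of (1) with $t=1$. So $c+v$ and $c-v$ are both minimizers. One of them has larger norm than $c$, a contradiction.

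*The map $A_1$ is not bijective.* If it were, then by Cramer's rule (1) would have a solution for all $t$ near $1$, tending to $0$ as $t\to1$. Taking $t$ slightly below $1$ would give a feasible point with radius less than $r$, a contradiction.

Hence the domain of $A_1$ has smaller dimension than $\mathcal P_{n-1}$:
$$(2d+1-n_B)+(n-n_A)<n .$$
That is, $n_A+n_B\ge2d+2$. ∎

**Relation to earlier proofs.** Splitting off the active factor and freezing the coefficients on a bound are taken from Eaton et al. (2015). Their argument then proceeds in three stages:

1. It converts the controller family into implicit affine constraints on $\mathcal P_n^1$ and counts those constraints.
2. It obtains a perturbation of the inactive factor from the proof of Theorem 4.1 in Eaton et al. (2014).
3. It follows that perturbation until another root or bound becomes active, refactors according to the event that occurred, and repeats.

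Here the first stage disappears because the controller coefficients remain the unknowns. The third disappears because the minimizer is chosen once, by its norm. The imported result of the second stage is replaced by the two observations about $A_1$, both read off from the single linear system (1).

This comparison follows the account in Eaton et al. (2015), as we have not checked the full text of the companion paper. As we recall it, that paper also rules out a nonsingular system by moving the active roots inward, using the implicit function theorem. We claim no novelty for that idea.

Maximizing the norm is the standard way to find an extreme point of a compact set. The midpoint argument used for injectivity appears in Debus et al. (2024, Theorems 2.4 and 3.3). There it bounds the number of interior roots at local extreme points of affine slices of the polynomials stable for a half-plane. Riener (2012) has related arguments for real-rooted polynomials. On its own, the midpoint argument would give only $n_A+n_B\ge2d+1$.

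**Remark 2.** The proof uses the plant only through the fact that $c\mapsto p_c$ is an injective affine map from $\mathbb R^m$ to $\mathcal P_n^1$ with $m<n$. For any such map it gives a minimizer with $n_A+n_B\ge m+1$. Now drop the bounds and parametrize the real monic polynomials satisfying $k$ linearly independent affine constraints, where $1\le k\le n$, so that $m=n-k$. We obtain an optimal polynomial with at most $k-1$ inactive roots. This is the real case of the theorem of Eaton et al. (2017).

**Remark 3.** Under the hypotheses of Theorem 1, every strict local minimizer also satisfies $n_A+n_B\ge2d+2$. Indeed, both contradictions in the proof come from feasible points arbitrarily close to $c$, different from $c$, with radius at most $r$.

## 3. EXAMPLES

Both examples take $d\ge1$, $\ell=0$ and
$$a(z)=z^{d+1}(z-1),\qquad b(z)=-1 .$$
If a feasible $y$ is nonzero, then $p_c(1)=-y(1)<0$, so $p_c$ has a real root greater than $1$. If $y=0$, then $p_c=ax$. The optimal radius is therefore $1$, and the minimizers are the feasible pairs with $y=0$ and $\rho(x)\le1$.

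*Example 1.* Let $u=1/(d+1)$. For feasible $x$ and $|z|\ge1$ we have $|x(z)|\ge|z|^d(1-du)>0$. So the free coefficients of the optimal $x$ fill the cube $[0,u]^d$, and the only active root is the simple root $1$. The total activity is $2d+2$ at the vertices of the cube and smaller elsewhere. Thus the constant in Theorem 1 cannot be increased, and the conclusion need not hold for every minimizer.

*Example 2.* Let $u=\infty$. If $\rho(x)\le1$, the coefficient of $z^j$ in $x$ is at most $\binom dj$. The minimizer of largest norm therefore has $x=(z+1)^d$, and
$$p_c=z^{d+1}(z-1)(z+1)^d .$$
The rule that selected additional active bounds in Example 1 now selects an additional active root, of multiplicity $d$.

Table 1. Activities at minimizers in Examples 1 and 2

| example | minimizer | root activity | bound activity | total |
|---|---|---|---|---|
| 1 | center of the cube | $1$ | $d+1$ | $d+2$ |
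| 1 | largest norm | $1$ | $2d+1$ | $2d+2$ |
| 2 | largest norm | $d+1$ | $d+1$ | $2d+2$ |

## 4. CONCLUSIONS

Theorem 1 is a dimension count for one linear map. Maximality of the norm makes that map injective, and minimality of the radius prevents it from being bijective. The proof identifies a minimizer with the required activity, but it does not compute one. Blondel et al. (2012) give explicit solutions for a single affine constraint, which covers $d=\deg(a)-2$ without bounds. We do not address the question, raised by Eaton et al. (2015), of whether the theorem leads to an efficient global method in general.
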